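\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cdom}{\overline{\operatorname{dom}}\,}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bdry}{\operatorname{bdry}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\gr}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\env}{\operatorname{env}}
\newcommand{\pinf}{+\infty}
\newcommand{\lC}{\underline{C}}
\newcommand{\uC}{\overline{C}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
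\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsf{On the boundary behaviour of Carlier's bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carlier's sharpening of the Fenchel--Young inequality involves a lower bound with a positive parameter. Bauschke, Singh and Wang showed that, as the parameter goes to zero, this bound tends to zero on the domain of the underlying maximally monotone operator and to infinity outside the closure of the domain. They left open what happens at boundary points.

We settle this question for operators on Hilbert space whose domain has nonempty interior, by characterizing the pairs of functions on the boundary that occur as lower and upper limits. In particular, the possible limit functions are exactly the $[0,\pinf]$-valued functions of Baire class one. No finite order of cyclic monotonicity adds a restriction, whereas subdifferentials obey exactly one more condition, a form of convexity. We also show that if the operator is $n$-cyclically monotone, $n\geq 3$, and Carlier's bound with parameter $\gamma$ stays bounded at finitely many points, then it is $O(\gamma^{-1/(2n-1)})$ at each of their convex combinations. For subdifferentials the rate is $O(\ln(1/\gamma))$. Examples in the plane show that all these rates are optimal.
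\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\text{$X$ is a real Hilbert space and $A\colon X\rightrightarrows X$ is maximally monotone,}
\end{equation}
with resolvents $J_{\gamma A}=(\Id+\gamma A)^{-1}$, and $\Gamma_0(X)$ is the set of proper lower semicontinuous convex functions on $X$. For $x,x^*$ in $X$ and $\gamma>0$, \emph{Carlier's bound} is
\begin{equation}
C_{A,\gamma}(x,x^*):=\frac{\|x-J_{\gamma A}(x+\gamma x^*)\|^2}{\gamma}.
\end{equation}
It is named after the inequality
\begin{equation}
\label{e:Carlier}
f(x)+f^*(x^*)-\scal{x}{x^*}\geq C_{\partial f,\gamma}(x,x^*),
\end{equation}
which Carlier \cite{Carlier} proved for $f\in\Gamma_0(X)$, along with a version for the Fitzpatrick function of $A$. Bauschke, Singh and Wang \cite[Theorem~5.1]{BSW} then found that
\begin{equation}
\label{e:BSW}
\lim_{\gamma\to0^+}C_{A,\gamma}(x,x^*)=
\begin{cases}
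0,&\text{if $x\in\dom A$;}\\
\pinf,&\text{if $x\notin\cdom A$.}
\end{cases}
\end{equation}
When $\dom A$ has nonempty interior, it contains the interior of the convex set $\cdom A$ (see \cite[Chapter~21]{BC}), so only boundary points escape \eqref{e:BSW}. Two such points on the real line are examined in \cite[Examples~6.4 and~6.5]{BSW}. The limit is $1$ for the Burg entropy and $0$ for the Boltzmann--Shannon entropy. In the first case, the limit function is observed to be convex but not lower semicontinuous. The general boundary behaviour is proposed for further study in \cite[Remark~6.6]{BSW}.

\emph{Our goal is to find all the restrictions that the lower and upper limits of Carlier's bound satisfy on the boundary, and thereby to determine how far \eqref{e:BSW} can be improved.}

To this end, we fix
\begin{equation}
\label{e:D}
\text{a closed convex set $D\neq X$ with $\inte D\neq\varnothing$, and we set $S:=\bdry D$.}
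\end{equation}
The set $D$ need not be bounded or smooth. There are three main results.
\begin{enumerate}[(1)]
\item Two functions $\ell\leq u$ from $S$ to $[0,\pinf]$ are the lower and upper limits for some $A$ with $\cdom A=D$ if and only if all the sets $\{\ell>r\}$ and $\{u<r\}$ are $F_\sigma$. For any given $n\geq2$, the operator can be chosen $n$-cyclically monotone (Theorem~\ref{t:mono}).
\item The operator can be chosen to be a subdifferential if and only if, in addition, some sequence of Lipschitz convex functions lies asymptotically between $\ell$ and $u$. In finite dimensions, this means that $\ell$ lies below the convex hull of $u$ (Theorem~\ref{t:sub}). Thus the convexity seen for the Burg entropy is a general feature of cyclic monotonicity, and it fails for every finite order.
\item The order of cyclic monotonicity does govern the rate of blow-up. If $A$ is $n$-cyclically monotone, $n\geq3$, then Carlier's bound is $O(\gamma^{-1/(2n-1)})$ at every convex combination of points where it stays bounded. For subdifferentials it is $O(\ln(1/\gamma))$. None of these rates can be improved (Theorem~\ref{t:growth} and Examples~\ref{ex:n} and~\ref{ex:log}).
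\end{enumerate}

Subsequent work on \eqref{e:Carlier} has produced extensions to Banach spaces and other lower bounds; see \cite{BML}, \cite{CM} and \cite{Yang}. Closer to our subject are the interpolation classes of D.~Br\'ezis \cite{Brezis}, which sort the points of $\cdom A$ by the decay of $\|x-J_{\gamma A}x\|$; see \cite{CSS} for a recent treatment. In that language, Carlier's bound stays bounded at $x$ precisely when $x$ is in the class with indices $(1/2,\infty)$. To our knowledge, the possible limit functions have not been described before.

Here is the plan. Section~\ref{s:nec} derives the necessary conditions, and Section~\ref{s:aux} prepares two tools for the converse. Operators with prescribed limits are built in Section~\ref{s:mono}, and convex functions in Section~\ref{s:sub}. Consequences and examples appear in Section~\ref{s:ex}, while Section~\ref{s:growth} deals with growth rates.

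For standard notation and facts we refer to \cite{BC} and \cite{RW}. We write $t_+:=\max\{t,0\}$ and
\begin{equation}
q(x):=1+\|x\|^2.
\end{equation}
An operator is \emph{$n$-cyclically monotone} if $\sum_{i=1}^n\scal{x_{i+1}-x_i}{x_i^*}\leq0$ for all points $(x_i,x_i^*)$ of its graph, where $x_{n+1}:=x_1$ (see, e.g., \cite{BBBRW}).

\section{Necessary conditions}
\label{s:nec}

The results of this section need no assumption on $\dom A$. Resolvents are nonexpansive, so
\begin{equation}
\label{e:xstar}
\Big|\sqrt{C_{A,\gamma}(x,x^*)}-\sqrt{C_{A,\gamma}(x,0)}\Big|\leq\sqrt{\gamma}\,\|x^*\|.
\end{equation}
Hence the functions
\begin{equation}
\lC_A(x):=\liminf_{\gamma\to0^+}C_{A,\gamma}(x,x^*)
\quad\text{and}\quad
\uC_A(x):=\limsup_{\gamma\to0^+}C_{A,\gamma}(x,x^*)
\end{equation}
do not depend on $x^*$. From now on, we abbreviate $C_{A,\gamma}(x):=C_{A,\gamma}(x,0)$.

\begin{fact}
\label{f:res}
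(See \cite[Chapter~23]{BC}.) Let $x\in X$. Then $\gamma\mapsto J_{\gamma A}x$ is continuous, and it converges to the projection of $x$ onto $\cdom A$ as $\gamma\to0^+$. Moreover, $\gamma\mapsto\|x-J_{\gamma A}x\|/\gamma$ is nonincreasing.
\end{fact}

\begin{fact}
\label{f:env}
(See \cite[Chapter~12]{BC} and \cite[Theorem~3.1.4]{AGS}.) Let $f\in\Gamma_0(X)$. The Moreau envelope $\env_\gamma f(x):=\min_y\big(f(y)+\|x-y\|^2/(2\gamma)\big)$ is convex with Lipschitz gradient, and
\begin{equation}
\label{e:env}
\env_\gamma f(x)-\env_{\gamma'}f(x)=\frac12\int_\gamma^{\gamma'}C_{\partial f,t}(x)\,\frac{dt}{t}
\qquad(0<\gamma<\gamma').
\end{equation}
\end{fact}

\begin{definition}
Let $\ell,u\colon S\to[0,\pinf]$.
\begin{enumerate}
\item $A$ \emph{realizes} $(\ell,u)$ if $\cdom A=D$, and $\lC_A=\ell$ and $\uC_A=u$ on $S$.
\item $(\ell,u)$ is \emph{admissible} if $\ell\leq u$ and, for every $r\in\RR$, the sets $\{\ell>r\}$ and $\{u<r\}$ are $F_\sigma$, i.e., countable unions of closed sets.
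\item $(\ell,u)$ is \emph{convexly separated} if there are Lipschitz convex functions $c_k\colon X\to\RR$ such that
\begin{equation}
\label{e:sep}
(\forall x\in S)\quad \ell(x)\leq\liminf_{k\to\infty}c_k(x)\leq\limsup_{k\to\infty}c_k(x)\leq u(x).
\end{equation}
\end{enumerate}
\end{definition}

\begin{proposition}
\label{p:nec}
The restrictions of $\lC_A$ and $\uC_A$ to $S$ form an admissible pair. If $A=\partial f$ with $f\in\Gamma_0(X)$, then this pair is also convexly separated.
\end{proposition}
\begin{proof}
Each $C_{A,\gamma}$ is continuous, and
\begin{equation}
\{\lC_A>r\}=\bigcup_{k\geq1}\bigcap_{\gamma\leq1/k}\big\{C_{A,\gamma}\geq r+\tfrac1k\big\},
\qquad
\{\uC_A<r\}=\bigcup_{k\geq1}\bigcap_{\gamma\leq1/k}\big\{C_{A,\gamma}\leq r-\tfrac1k\big\}.
\end{equation}
This gives admissibility. Now let $A=\partial f$ and set $\varphi_k:=(2/k)\env_{\exp(-k)}f$. By \eqref{e:env},
\begin{equation}
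\varphi_k(x)=\frac2k\env_1f(x)+\frac1k\int_0^kC_{A,\exp(-\sigma)}(x)\,d\sigma,
\end{equation}
so all cluster values of $(\varphi_k(x))_k$ lie in $[\lC_A(x),\uC_A(x)]$. Let $L_k$ bound $\|\nabla\varphi_k\|$ on the ball $\{\|x\|\leq k\}$. Then $c_k(x):=\inf_y(\varphi_k(y)+L_k\|x-y\|)$ agrees with $\varphi_k$ on this ball, and it is convex and Lipschitz. Hence \eqref{e:sep} holds.
\end{proof}

\section{Auxiliary results}
\label{s:aux}

Our first tool turns an admissible pair into a sequence of functions. Results of this kind are classical in real analysis (see \cite{Hahn}, \cite{Sier} and \cite{Step}). We prove the Lipschitz version that we need. The choice of indices at the end of the proof follows the ``true stages'' idea from computability theory.

\begin{lemma}
\label{l:approx}
Let $(\ell,u)$ be admissible. Then there are bounded Lipschitz functions $h_k\colon X\to\RR_+$ such that $\liminf_kh_k=\ell$ and $\limsup_kh_k=u$ on $S$.
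\end{lemma}
\begin{proof}
For each rational $r\geq0$, write $\{\ell>r\}$ as a countable union of closed sets, and attach the interval $[r,\pinf]$ to each nonempty one. Do the same for $\{u<r\}$ with the interval $[0,r]$, and attach $[0,\pinf]$ to $S$. Allowing repetitions, we obtain a sequence $(F_i,I_i)_{i\geq1}$ of nonempty closed sets and intervals such that
\begin{equation}
\label{e:intervals}
(\forall x\in S)\quad[\ell(x),u(x)]=\bigcap\{I_i\mid x\in F_i\}.
\end{equation}
Let $P_i$ be the projector of $\RR$ onto $I_i\cap\RR$. Set $\alpha(t):=(1-t)_+$, $\omega(t):=\min\{1,(t-2)_+\}$ and $\beta:=1-\alpha-\omega$. These functions are nonnegative on $\RR_+$, with $\alpha(0)=1$, $\beta=1$ on $[1,2]$, and $\omega=1$ on $[3,\pinf[$.

Given $k\geq1$, $y\in\{0,k\}$ and $x\in X$, put $t_i:=k\,d_{F_i}(x)$ and $y_{k+1}:=y$, and define
\begin{equation}
y_i:=\alpha(t_i)P_i(y_{i+1})+\beta(t_i)y+\omega(t_i)y_{i+1}\qquad(i=k,k-1,\dots,1).
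\end{equation}
Then $h_{k,y}(x):=y_1$ is a nonnegative bounded Lipschitz function of $x$. We claim that the sequence $h_{1,0},h_{1,1},h_{2,0},h_{2,2},\dots$ has the required limits. Fix $x\in S$.

Suppose that $x\in F_j$. For all large $k$, each of $t_1,\dots,t_j$ is either $0$ or at least $3$. Then $y_j\in I_j$. For $i<j$, either $y_i=y_{i+1}$, or $x\in F_i$ and $y_i=P_i(y_{i+1})$. In the latter case $I_i$ meets $I_j$ by \eqref{e:intervals}, so $P_i$ maps $I_j\cap\RR$ into itself. Hence $h_{k,y}(x)\in I_j$ for all large $k$. By \eqref{e:intervals}, every cluster value of our sequence at $x$ lies in $[\ell(x),u(x)]$.

It remains to reach both endpoints. Call $k$ \emph{good} if there is $j\leq k+1$ such that
\begin{equation}
\big[\,j=k+1\ \text{ or }\ t_j\in[1,2]\,\big]
\quad\text{and}\quad
(\forall i<j)\ \ t_i\notin\left]0,1\right[.
\end{equation}
In this case $y_j=y$. For $i<j$, the number $y_i$ is either a convex combination of $y$ and $y_{i+1}$, or the projection of $y_{i+1}$ onto an interval containing $[\ell(x),u(x)]$. By downward induction,
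\begin{equation}
h_{k,0}(x)\leq\ell(x)\quad\text{and}\quad h_{k,k}(x)\geq\min\{k,u(x)\}.
\end{equation}
So it suffices to find, for each $K\geq1$, a good $k\geq K$. If no $j\leq K$ satisfies $0<Kd_{F_j}(x)<1$, then $K$ is good. Otherwise, take the least such $j$ and set $k:=\lceil1/d_{F_j}(x)\rceil>K$. Then $kd_{F_j}(x)\in[1,2]$, while for $i<j$ we have $d_{F_i}(x)=0$ or $kd_{F_i}(x)\geq1$. Thus $k$ is good.
\end{proof}

Our second tool computes Carlier's bound when the values of $A$ near $S$ are almost normal to the boundary. After a translation, we may and do assume that $0\in\inte D$. Let $p$ be the Minkowski gauge of $D$, and set
\begin{equation}
\rho:=1-p.
\end{equation}
The function $p$ is nonnegative, sublinear and Lipschitz. We have $\inte D=\{0<\rho\leq1\}$ and $S=\{\rho=0\}$. Moreover, for all $a,y$ in $X$,
\begin{equation}
\label{e:gauge}
\nu\in\partial p(a)\quad\Rightarrow\quad\scal{a}{\nu}=p(a)\ \text{ and }\ \scal{y-a}{\nu}\leq\rho(a)-\rho(y).
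\end{equation}

\begin{lemma}
\label{l:normal}
Suppose that $\dom A=\inte D$. Let $x\in S$, set $a_\gamma:=J_{\gamma A}x$, and suppose that
\begin{equation}
\frac{x-a_\gamma}{\gamma}=v_\gamma+\lambda_\gamma\nu_\gamma,
\quad\text{where }\nu_\gamma\in\partial p(a_\gamma),\ \lambda_\gamma>0,\ \text{and }\lim_{\gamma\to0^+}\frac{\|v_\gamma\|}{\lambda_\gamma}=0.
\end{equation}
Then, as $\gamma\to0^+$,
\begin{equation}
C_{A,\gamma}(x)=(1+o(1))\,\lambda_\gamma\rho(a_\gamma)
\quad\text{and}\quad
\|x-a_\gamma\|=O(\rho(a_\gamma)).
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu$ be the element of least norm in $\partial p(x)$. Since $\scal{x}{\nu}=1$, we have $\mu:=\|\nu\|>0$. By Fact~\ref{f:res}, $a_\gamma\to x$. The vectors $\nu_\gamma$ are bounded and their weak sequential cluster points lie in $\partial p(x)$, so $\liminf\|\nu_\gamma\|\geq\mu$. Set
\begin{equation}
r_\gamma:=\|x-a_\gamma\|>0
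\quad\text{and}\quad
z_\gamma:=\frac{x-a_\gamma}{\gamma\lambda_\gamma}.
\end{equation}
Then $\|z_\gamma-\nu_\gamma\|\to0$, and so $\liminf\|z_\gamma\|\geq\mu$. Using \eqref{e:gauge} at $a_\gamma$ and at $x$, we get
\begin{equation}
r_\gamma\big(\|z_\gamma\|-\|z_\gamma-\nu_\gamma\|\big)\leq\scal{x-a_\gamma}{\nu_\gamma}\leq\rho(a_\gamma)\leq\scal{x-a_\gamma}{\nu}\leq\mu r_\gamma.
\end{equation}
Therefore both $\|z_\gamma\|$ and $\rho(a_\gamma)/r_\gamma$ tend to $\mu$. The result follows because $C_{A,\gamma}(x)=\lambda_\gamma r_\gamma\|z_\gamma\|$.
\end{proof}

\section{Boundary limits of monotone operators}
\label{s:mono}

Lemma~\ref{l:normal} suggests an operator of the form $(g/\rho)\partial p$, with a weight $g$ that runs through the functions of Lemma~\ref{l:approx} as $\rho\to0$. Such an operator need not be monotone. We repair it by adding a term whose strong monotonicity grows without bound near $S$, but slowly enough not to affect the limits.

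\begin{theorem} {\bf (monotone operators)}
\label{t:mono}
Recall \eqref{e:D}, let $\ell,u\colon S\to[0,\pinf]$, and let $n\geq2$. Then the following are equivalent:
\begin{enumerate}
\item $(\ell,u)$ is realized by a maximally monotone operator.
\item $(\ell,u)$ is admissible.
\item $(\ell,u)$ is realized by a maximally monotone operator that is $n$-cyclically monotone and has domain $\inte D$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (iii)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(ii) is part of Proposition~\ref{p:nec}. We assume (ii) and prove (iii).

\emph{Step 1: the operator.}
Set $\eta:=1/(8n^3)$ and, for $\tau\geq0$,
\begin{equation}
\delta(\tau):=(1+\eta\tau)^{-1/6},\qquad
w(\tau):=\frac{n^5}{\delta(\tau)^3},\qquad
W(\tau):=\int_0^\tau w'(\sigma)e^\sigma\,d\sigma.
\end{equation}
Note that $-\eta\delta\leq\delta'\leq0$. Since $w'(\tau)\to0$, we also have $W(\tau)=o(e^\tau)$ as $\tau\to\pinf$.

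Take $(h_k)_{k\geq0}$ from Lemma~\ref{l:approx}; we may assume that $h_0=h_1=0$. Because $\delta(\tau)\to0$ and $\tau\delta(\tau)\to\pinf$, we can choose $0=\theta_0<\theta_1<\cdots\to\pinf$ such that, for $k\geq1$, the functions $h_k$ and $h_{k+1}$ are Lipschitz with constant $1/\delta(\theta_k)$ and
\begin{equation}
\sup|h_k-h_{k-1}|\leq\eta\,\delta(\theta_k)(\theta_k-\theta_{k-1}).
\end{equation}
Let $h(x,\cdot)$ be the piecewise affine function with nodes $h(x,\theta_k)=h_k(x)$, and set $g(x,\tau):=\delta(\tau)+h(x,\tau)$. Then $g(x,\tau)\geq\delta(\tau)$ and
\begin{equation}
\label{e:slow}
|g(x',\tau')-g(x,\tau)|\leq2\eta\,\delta(\tau)(\tau'-\tau)+\frac{\|x'-x\|}{\delta(\tau)}
\qquad(0\leq\tau\leq\tau').
\end{equation}
For $x\in\inte D$, put
\begin{equation}
\tau(x):=\ln\frac{1}{\rho(x)},\qquad
s(x):=\ln\frac{q(x)}{\rho(x)},\qquad
\lambda(x):=W(s(x))+\frac{g(x,\tau(x))}{\rho(x)},
\end{equation}
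so that $0\leq\tau(x)\leq s(x)$, and define
\begin{equation}
\label{e:defA}
Ax:=v(x)+\lambda(x)\,\partial p(x),\quad\text{where }v(x):=2w(s(x))\,x.
\end{equation}
For $x\notin\inte D$, set $Ax:=\varnothing$.

\emph{Step 2: $A$ is $n$-cyclically monotone.}
For $x\in\inte D$, the function $\sigma\mapsto w(\sigma)q(x)-W(\sigma)\rho(x)$ has derivative $w'(\sigma)(q(x)-e^\sigma\rho(x))$. Hence it attains its maximum over $\RR_+$, which we call $\Psi(x)$, at $s(x)$. For $x,y$ in $\inte D$ and $\nu\in\partial p(x)$, we deduce with \eqref{e:gauge} that
\begin{subequations}
\label{e:Psi}
\begin{align}
\Psi(y)-\Psi(x)&\geq w(s(x))\big(q(y)-q(x)\big)+W(s(x))\big(\rho(x)-\rho(y)\big)\\
&\geq\scal{y-x}{v(x)+W(s(x))\nu}+w(\tau(x))\|y-x\|^2.
\end{align}
\end{subequations}

Now let $x_i^*=v(x_i)+\lambda(x_i)\nu_i$ with $x_i\in\inte D$ and $\nu_i\in\partial p(x_i)$ for $1\leq i\leq n$, with indices read modulo $n$. Write
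\begin{gather}
\tau_i:=\tau(x_i),\qquad g_i:=g(x_i,\tau_i),\qquad\xi_i:=\tau_i-\tau_{i+1},\\
\tau_*:=\min_i\tau_i,\qquad\delta_*:=\delta(\tau_*),\qquad T:=\max_i\tau_i-\tau_*,\qquad R:=\max_{i,j}\|x_i-x_j\|.
\end{gather}
With $E(\xi):=e^\xi-1-\xi\geq0$, \eqref{e:gauge} yields
\begin{equation}
\frac{\scal{x_{i+1}-x_i}{\nu_i}}{\rho(x_i)}\leq1-e^{\xi_i}=-\xi_i-E(\xi_i).
\end{equation}
We multiply this by $g_i$, combine it with \eqref{e:Psi} for $(x,y)=(x_i,x_{i+1})$, and sum over $i$. The values of $\Psi$ cancel, which leaves
\begin{equation}
\label{e:cycle}
\sum_{i=1}^n\scal{x_{i+1}-x_i}{x_i^*}\leq-w(\tau_*)\sum_{i=1}^n\|x_{i+1}-x_i\|^2-\sum_{i=1}^ng_i\xi_i-\sum_{i=1}^ng_iE(\xi_i).
\end{equation}

We estimate the three sums on the right. The first is at least $R^2/n$ by Cauchy--Schwarz. For the second, we use $\sum_i\xi_i=0$, $|\xi_i|\leq T$ and \eqref{e:slow}:
\begin{equation}
\Big|\sum_ig_i\xi_i\Big|=\Big|\sum_i\big(g_i-g(x_1,\tau_*)\big)\xi_i\Big|
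\leq nT\Big(2\eta\delta_*T+\frac{R}{\delta_*}\Big)=\frac{\delta_*T^2}{4n^2}+\frac{nRT}{\delta_*}.
\end{equation}
For the third, follow the cycle from a largest $\tau_i$ to a smallest one to find $j$ with $\xi_j\geq T/n$. Comparing Taylor coefficients shows that $E(\xi)\geq\frac12\xi^2e^{\xi/3}$ for $\xi\geq0$. Also, $g_j\geq\delta(\tau_*+T)\geq\delta_*e^{-\eta T}\geq\delta_*e^{-T/(3n)}$. Therefore
\begin{equation}
\sum_ig_iE(\xi_i)\geq g_jE(T/n)\geq\frac{\delta_*T^2}{2n^2}.
\end{equation}
Altogether, the right side of \eqref{e:cycle} is at most
\begin{equation}
-\frac{n^4R^2}{\delta_*^3}+\frac{nRT}{\delta_*}-\frac{\delta_*T^2}{4n^2}
=-\bigg(\frac{n^2R}{\delta_*^{3/2}}-\frac{\delta_*^{1/2}T}{2n}\bigg)^2\leq0.
\end{equation}
Thus $A$ is $n$-cyclically monotone and, in particular, monotone.

\emph{Step 3: $A$ is maximally monotone.}
Let $(x,x^*)$ be monotonically related to $\gr A$. Suppose that $p(x)\geq1$. For $0<t<1/p(x)$ and $a^*\in A(tx)$, we have $(1-t)\scal{x}{x^*-a^*}\geq0$. By \eqref{e:gauge} and \eqref{e:defA},
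\begin{equation}
\scal{x}{x^*}\geq\scal{x}{a^*}\geq\lambda(tx)p(x)\geq\delta(\tau(tx))e^{\tau(tx)}.
\end{equation}
The right side tends to $\pinf$ as $t\uparrow1/p(x)$, which is absurd. Hence $x\in\inte D$. Let $d\in X$. For small $t>0$ and $\nu_t\in\partial p(x+td)$, we have
\begin{subequations}
\begin{align}
\scal{d}{x^*-v(x+td)}&\leq\lambda(x+td)\scal{d}{\nu_t}\\
&\leq\lambda(x+td)\,\frac{p(x+2td)-p(x+td)}{t}.
\end{align}
\end{subequations}
Since $v$ and $\lambda$ are continuous, letting $t\to0^+$ gives $\scal{d}{x^*-v(x)}\leq\lambda(x)p'(x;d)$. As $d$ is arbitrary, $x^*\in Ax$.

\emph{Step 4: the limits.}
Let $x\in S$, $a_\gamma:=J_{\gamma A}x$ and $\tau_\gamma:=\tau(a_\gamma)$. As $\gamma\to0^+$, we have $a_\gamma\to x$, $\tau_\gamma\to\pinf$ and $s(a_\gamma)=\tau_\gamma+O(1)$. Thus $\|v(a_\gamma)\|=O(\sqrt{\tau_\gamma})$ while $\lambda(a_\gamma)\geq\delta(\tau_\gamma)e^{\tau_\gamma}$, and Lemma~\ref{l:normal} applies. It gives $\|x-a_\gamma\|=O(e^{-\tau_\gamma})$, so $g(a_\gamma,\tau_\gamma)=h(x,\tau_\gamma)+o(1)$ by \eqref{e:slow}. Moreover, $\rho(a_\gamma)W(s(a_\gamma))\to0$. Consequently,
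\begin{equation}
C_{A,\gamma}(x)=(1+o(1))\big(h(x,\tau_\gamma)+o(1)\big).
\end{equation}
The map $\gamma\mapsto\tau_\gamma$ is continuous, so it takes all sufficiently large values on every interval $\left]0,\gamma_0\right]$. Hence $\lC_A(x)$ and $\uC_A(x)$ are the lower and upper limits of $h(x,\tau)$ as $\tau\to\pinf$. These equal $\liminf_kh_k(x)=\ell(x)$ and $\limsup_kh_k(x)=u(x)$.
\end{proof}

\section{Boundary limits of subdifferentials}
\label{s:sub}

By \eqref{e:env}, convexity constrains the long-run averages of Carlier's bound in the variable $\ln(1/\gamma)$. We therefore let the weight stay near the convex functions in \eqref{e:sep} most of the time. During these periods it accumulates enough strong convexity to allow short visits to the functions of Lemma~\ref{l:approx}.

\begin{theorem} {\bf (subdifferentials)}
\label{t:sub}
Recall \eqref{e:D} and let $\ell,u\colon S\to[0,\pinf]$. Then the following are equivalent:
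\begin{enumerate}
\item $(\ell,u)$ is realized by $\partial f$ for some $f\in\Gamma_0(X)$.
\item $(\ell,u)$ is admissible and convexly separated.
\item $(\ell,u)$ is realized by $\partial f$ for some $f\in\Gamma_0(X)$ with $\dom f=\inte D$.
\end{enumerate}
If $X$ is finite-dimensional, then these are also equivalent to:
\begin{enumerate}[start=4]
\item $(\ell,u)$ is admissible, and
\begin{equation}
\label{e:Jensen}
\ell\Big(\sum_i\alpha_ix_i\Big)\leq\sum_i\alpha_iu(x_i)
\end{equation}
whenever a convex combination of points $x_i\in S$, with weights $\alpha_i>0$, lies in $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Again (iii)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(ii) is Proposition~\ref{p:nec}. In Steps~1--3, we assume (ii) and prove (iii).

\emph{Step 1: the weight.}
Take $(c_k)_{k\geq1}$ as in \eqref{e:sep}. We may assume that $c_k\geq0$, by passing to positive parts, and that $c_1=0$. Take $(h_k)_{k\geq1}$ from Lemma~\ref{l:approx}. If $h$ is bounded and $L$-Lipschitz and $M>0$, then so is
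\begin{equation}
\tilde h(x):=\sup_y\big(h(y)-M\|x-y\|^2\big);
\end{equation}
moreover, $h\leq\tilde h\leq h+L^2/(4M)$ and $\tilde h+Mq$ is convex. After increasing each $h_k$ by at most $1/k$ in this way, we can therefore find constants $M_k>0$ such that
\begin{equation}
\begin{gathered}
\text{$h_k+M_kq$ is convex, and}\\
\text{$c_k$, $h_k$, $c_{k+1}$ are $M_k$-Lipschitz and lie between $0$ and $M_kq$.}
\end{gathered}
\end{equation}
Set $\varepsilon(\sigma):=(1+\sigma)^{-1/3}$, and choose numbers $\sigma_k$ such that
\begin{equation}
\label{e:sigmak}
\sigma_1\geq4,\qquad\sigma_{k+1}\geq2\sigma_k,\qquad\sqrt{\sigma_k}\,\varepsilon(2\sigma_k)\geq4M_k.
\end{equation}
Define a continuous piecewise affine function $b(x,\cdot)$ on $\RR_+$ as follows. It vanishes on $[0,\sigma_1]$. It passes affinely from $c_k(x)$ to $h_k(x)$ on $[\sigma_k,\sigma_k+\sqrt{\sigma_k}]$, and from $h_k(x)$ to $c_{k+1}(x)$ on $[\sigma_k+\sqrt{\sigma_k},\sigma_k+2\sqrt{\sigma_k}]$. It then remains constant until $\sigma_{k+1}$. Since $M_k\leq\sqrt{\sigma_k}$, the function $b(\cdot,\sigma)$ is $\sqrt\sigma$-Lipschitz. By \eqref{e:sep} and the choice of $(h_k)$,
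\begin{equation}
\label{e:blim}
(\forall x\in S)\quad\liminf_{\sigma\to\pinf}b(x,\sigma)=\ell(x)
\quad\text{and}\quad\limsup_{\sigma\to\pinf}b(x,\sigma)=u(x).
\end{equation}
Put
\begin{equation}
g(x,\sigma):=\varepsilon(\sigma)q(x)+b(x,\sigma)
\quad\text{and}\quad
Q(x,\sigma):=\int_0^\sigma g(x,t)\,dt.
\end{equation}
On the ball $\{\|x\|\leq R\}$, the function $Q(\cdot,\sigma)$ is Lipschitz with constant $\sigma(2R+\sqrt\sigma)$.

We claim that $Q(\cdot,\sigma)$ is convex. Indeed, $b(\cdot,t)$ is convex unless $t$ lies in one of the intervals $[\sigma_k,\sigma_k+2\sqrt{\sigma_k}]$, and there $b(\cdot,t)+M_kq$ is convex. The term $\varepsilon q$ makes up for this defect, because \eqref{e:sigmak} gives
\begin{equation}
\int_0^\sigma\varepsilon(t)\,dt\geq\sum_{\sigma_k\leq\sigma}\int_{\sigma_k/2}^{\sigma_k}\varepsilon(t)\,dt\geq\sum_{\sigma_k\leq\sigma}2\sqrt{\sigma_k}\,M_k.
\end{equation}
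This proves the claim.

On the same intervals we have $\sigma\leq2\sigma_k$ and hence, away from the nodes, $|\partial b/\partial\sigma|\leq M_kq/\sqrt{\sigma_k}\leq\varepsilon(2\sigma_k)q/4\leq g/4$. Elsewhere $\partial b/\partial\sigma=0$. As $\varepsilon$ decreases, it follows that
\begin{equation}
\label{e:decr}
\sigma\mapsto e^{-\sigma/2}g(x,\sigma)\ \text{ is positive and nonincreasing, with value $q(x)$ at $0$.}
\end{equation}

\emph{Step 2: the function.}
Define
\begin{equation}
f(x):=\sup_{\sigma\geq0}\big(Q(x,\sigma)-e^\sigma\rho(x)\big).
\end{equation}
This is a supremum of continuous convex functions. If $\rho(x)\leq0$, then $f(x)=\pinf$ because $\int_0^\infty\varepsilon=\pinf$. Let $a\in\inte D$. By \eqref{e:decr}, $e^{-\sigma}g(a,\sigma)$ decreases strictly from $q(a)\geq\rho(a)$ to $0$. Hence the supremum defining $f(a)$ is attained at the unique $\sigma(a)\geq0$ with
\begin{equation}
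\label{e:opt}
g(a,\sigma(a))=e^{\sigma(a)}\rho(a).
\end{equation}
By this strict decrease and the continuity of $g$ and $\rho$, the map $a\mapsto\sigma(a)$ is continuous. We see that $f\in\Gamma_0(X)$ and $\dom f=\inte D$; thus also $\dom\partial f=\inte D$.

Let $a^*\in\partial f(a)$ and $d\in X$. For small $t>0$, write $\sigma':=\sigma(a+td)$. Then
\begin{equation}
t\scal{d}{a^*}\leq f(a+td)-f(a)\leq Q(a+td,\sigma')-Q(a,\sigma')+e^{\sigma'}\big(p(a+td)-p(a)\big).
\end{equation}
Dividing by $t$ and letting $t\to0^+$, we obtain
\begin{equation}
\scal{d}{a^*}\leq\kappa(a)\|d\|+e^{\sigma(a)}p'(a;d),
\quad\text{where }\kappa(a):=\sigma(a)\big(2\|a\|+\sqrt{\sigma(a)}\big).
\end{equation}
As a function of $d$, the right side is the support function of the weakly compact convex set $\{\|v\|\leq\kappa(a)\}+e^{\sigma(a)}\partial p(a)$. Therefore
\begin{equation}
\label{e:subdiff}
\partial f(a)\subseteq\{v\in X\mid\|v\|\leq\kappa(a)\}+e^{\sigma(a)}\partial p(a).
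\end{equation}

\emph{Step 3: the limits.}
Let $x\in S$, $a_\gamma:=\prox_{\gamma f}x$ and $s_\gamma:=\sigma(a_\gamma)$. As $\gamma\to0^+$, we have $a_\gamma\to x$. By \eqref{e:opt} and \eqref{e:decr},
\begin{equation}
e^{-s_\gamma}\varepsilon(s_\gamma)\leq\rho(a_\gamma)\leq e^{-s_\gamma/2}q(a_\gamma).
\end{equation}
The first inequality shows that $s_\gamma\to\pinf$. In view of \eqref{e:subdiff}, Lemma~\ref{l:normal} applies with $\lambda_\gamma=e^{s_\gamma}$. The second inequality now gives $\|x-a_\gamma\|=O(e^{-s_\gamma/2})$. Using \eqref{e:opt} and the Lipschitz constant of $b(\cdot,s_\gamma)$, we conclude that
\begin{equation}
C_{\partial f,\gamma}(x)=(1+o(1))\,g(a_\gamma,s_\gamma)=(1+o(1))\big(b(x,s_\gamma)+o(1)\big).
\end{equation}
Since $\gamma\mapsto s_\gamma$ is continuous, (iii) follows from \eqref{e:blim}.

\emph{Step 4: finite dimensions.}
Jensen's inequality for the functions $c_k$ shows that (ii)$\Rightarrow$(iv). Conversely, assume (iv) and $\dim X<\infty$. By admissibility, the sets
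\begin{equation}
U:=\{(x,r)\in S\times\RR\mid u(x)<r\}
\quad\text{and}\quad
V:=\{(x,r)\in S\times\RR\mid r<\ell(x)\}
\end{equation}
are $F_\sigma$. Hence they are increasing unions of compact sets $U_k$ and $V_k$, respectively. The closed convex set
\begin{equation}
\conv\big(U_k\cup\{(0,0)\}\big)+\big(\{0\}\times\RR_+\big)
\end{equation}
is the epigraph of a nonnegative function $\varphi_k\in\Gamma_0(X)$. It does not meet $V$. Indeed, a convex combination that gives positive weight to $(0,0)$ has its first component in $\inte D$, and all other combinations are covered by \eqref{e:Jensen}.

The Lipschitz convex functions $\varphi_{k,j}(x):=\inf_y(\varphi_k(y)+j\|x-y\|)$ increase pointwise to $\varphi_k$ as $j\to\infty$ (see \cite[Example~9.11]{RW}). So the open sets $\{(x,r)\mid r<\varphi_{k,j}(x)\}$ increase with $j$ and cover $V_k$. One of them contains $V_k$; let $c_k$ be the corresponding function. If $x\in S$ and $r<\ell(x)$, then $c_k(x)>r$ for all large $k$. If $r>u(x)$, then $c_k(x)\leq\varphi_k(x)\leq r$ for all large $k$. This proves \eqref{e:sep}.
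\end{proof}

\section{Consequences and examples}
\label{s:ex}

We first specialize to the case when the limit exists. A function $\varphi\colon S\to[0,\pinf]$ is of \emph{Baire class one} if it is a pointwise limit of continuous functions. This is equivalent to the admissibility of $(\varphi,\varphi)$, by Lemma~\ref{l:approx} and the first part of the proof of Proposition~\ref{p:nec}.

\begin{corollary} {\bf (limit functions)}
\label{c:limit}
Recall \eqref{e:D}, let $\varphi\colon S\to[0,\pinf]$, and consider the property
\begin{equation}
\label{e:limit}
\cdom A=D\quad\text{and}\quad(\forall x\in S)(\forall x^*\in X)\ \ \lim_{\gamma\to0^+}C_{A,\gamma}(x,x^*)=\varphi(x).
\end{equation}
\begin{enumerate}
\item Some maximally monotone $A$ satisfies \eqref{e:limit} if and only if $\varphi$ is of Baire class one. In that case, given $n\geq2$, we may take $A$ to be $n$-cyclically monotone.
\item Some $A=\partial f$ with $f\in\Gamma_0(X)$ satisfies \eqref{e:limit} if and only if $\varphi$ is the pointwise limit on $S$ of a sequence of Lipschitz convex functions on $X$. If $\dim X<\infty$, then this holds if and only if $\varphi$ is of Baire class one and convex on every segment contained in $S$.
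\end{enumerate}
\end{corollary}
\begin{proof}
Take $\ell=u=\varphi$ in Theorems~\ref{t:mono} and~\ref{t:sub}. For the last assertion, suppose that a convex combination of points $x_i\in S$ with positive weights lies in $S$. A hyperplane supporting $D$ at that combination contains every $x_i$, so the convex hull of the $x_i$ lies in $S$. Hence \eqref{e:Jensen} amounts to convexity on segments in $S$.
\end{proof}

\begin{corollary} {\bf (divergence sets)}
Recall \eqref{e:D}. The set of points of $S$ at which $C_{A,\gamma}$ has no limit in $[0,\pinf]$ as $\gamma\to0^+$ is a countable union of $G_\delta$ sets. Conversely, every countable union of $G_\delta$ subsets of $S$ arises in this way from $\partial f$, for some $f\in\Gamma_0(X)$ with $\dom f=\inte D$.
\end{corollary}
\begin{proof}
The set in question is the union of the sets $S\cap\{\lC_A\leq r\}\cap\{\uC_A\geq r'\}$ over all rational $r<r'$. These are $G_\delta$ by Proposition~\ref{p:nec}. Conversely, let $G_1,G_2,\dots$ be $G_\delta$ subsets of $S$, and set $\ell:=0$ and $u:=\max_j2^{-j}1_{G_j}$. For $r>0$, the set $\{u<r\}$ is a finite intersection of $F_\sigma$ sets, so $(\ell,u)$ is admissible. Now apply Theorem~\ref{t:sub} with $c_k=0$.
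\end{proof}

\begin{example} {\bf (arbitrary oscillation)}
Let $0\leq\alpha\leq\beta\leq\pinf$. The constant pair $(\alpha,\beta)$ is admissible, and it is convexly separated by $c_k=\min\{k,\alpha\}$. Hence there is $f\in\Gamma_0(X)$ with domain $\inte D$ such that the cluster values of Carlier's bound fill exactly $[\alpha,\beta]$ at every point of $S$.
\end{example}

\begin{example} {\bf (a nonconvex limit in closed form)}
Let $X=\RR^2$ and set
\begin{equation}
A(s,t):=\Big(s,\,-\frac{2+\sin s}{t}\Big)\ \text{ if $t>0$},\qquad A(s,t):=\varnothing\ \text{ otherwise}.
\end{equation}
The symmetric part of the Jacobian has first diagonal entry $1$ and determinant $(2+\sin s-\frac14\cos^2s)/t^2>0$, so $A$ is monotone. Solving first for $s$ and then for $t$ shows that $\Id+A$ is onto, so $A$ is maximally monotone. We have $J_{\gamma A}(\xi,0)=(s,t)$ with $s=\xi/(1+\gamma)$ and $t^2=\gamma(2+\sin s)$. Thus
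\begin{equation}
C_{A,\gamma}\big((\xi,0)\big)=\gamma s^2+2+\sin s\to2+\sin\xi.
\end{equation}
By Corollary~\ref{c:limit}, no subdifferential has this limit on the boundary of the half-plane.
\end{example}

\begin{remark} {\bf (duality)}
By \cite[Theorem~4.5]{BSW}, $C_{A,\gamma}(x,x^*)=C_{A^{-1},1/\gamma}(x^*,x)$. Inversion preserves maximal monotonicity, $n$-cyclic monotonicity, and the class of subdifferentials. Hence our results also describe the limits as $\gamma\to\pinf$, viewed as functions of $x^*$, with the range of $A$ in place of its domain.
\end{remark}

\begin{remark} {\bf (empty interior)}
In finite dimensions, the interiority assumption in \eqref{e:D} costs nothing. Indeed, translate so that $0\in D$ and set $Y:=\operatorname{span}D$. The maximally monotone operators with domain in $Y$ are those of the form $x\mapsto Bx+Y^\perp$, where $B$ is maximally monotone on $Y$, and the two operators have the same resolvents on $Y$. So Theorems~\ref{t:mono} and~\ref{t:sub} hold with the relative interior and the relative boundary. In infinite dimensions, we do not characterize the limits on all of $\cdom A$ for operators whose domain has empty interior.
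\end{remark}

\section{Cyclic monotonicity and growth rates}
\label{s:growth}

By Theorems~\ref{t:mono} and~\ref{t:sub}, Carlier's bound can stay bounded at two points and be unbounded at their midpoint, even for a subdifferential. We now determine how fast it can grow there. Assumption \eqref{e:D} is not needed in this section.

\begin{theorem} {\bf (growth on convex hulls)}
\label{t:growth}
Let $z$ be a convex combination of finitely many points at which $\uC_A$ is finite, and let $z^*\in X$. Then the following hold as $\gamma\to0^+$:
\begin{enumerate}
\item If $A$ is $n$-cyclically monotone, where $n\geq3$, then $C_{A,\gamma}(z,z^*)=O(\gamma^{-1/(2n-1)})$.
\item If $A=\partial f$ with $f\in\Gamma_0(X)$, then $C_{A,\gamma}(z,z^*)=O(\ln(1/\gamma))$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{e:xstar}, we may take $z^*=0$. Write $z=\sum_i\alpha_ix_i$ with $\uC_A(x_i)<\pinf$. By Fact~\ref{f:res}, there is $K\geq1$ such that $C_{A,\gamma}(x_i)\leq K^2$ and $\|x_i-J_{\gamma A}z\|\leq K$ for all $i$ and all $\gamma\in\left]0,1\right]$.

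(i): Fix $\gamma\leq1$ and set
\begin{equation}
c:=J_{\gamma A}z,\qquad c^*:=\frac{z-c}{\gamma}\in Ac,\qquad Z:=\max\{1,\|c^*\|^{1/n}\}.
\end{equation}
Let $x$ be one of the points $x_i$. For $1\leq j\leq n-1$, put $r_j:=Z^{j-n}\leq1$, $a_j:=J_{r_j^2A}x$ and $a_j^*:=(x-a_j)/r_j^2\in Aa_j$. Then $\|x-a_j\|\leq Kr_j$ and $\|a_j^*\|\leq K/r_j$. Applying $n$-cyclic monotonicity to the cycle $c,a_1,\dots,a_{n-1}$ yields
\begin{subequations}
\begin{align}
\scal{x-c}{c^*}
&\leq\scal{x-a_1}{c^*}+\sum_{j=1}^{n-2}\scal{a_j-a_{j+1}}{a_j^*}+\scal{a_{n-1}-c}{a_{n-1}^*}\\
&\leq Kr_1Z^n+2K^2\sum_{j=1}^{n-2}\frac{r_{j+1}}{r_j}+\frac{2K^2}{r_{n-1}}
\leq2nK^2Z.
\end{align}
\end{subequations}
We average over the points $x_i$ and use $\|c^*\|^2=C_{A,\gamma}(z)/\gamma$ to get
\begin{equation}
C_{A,\gamma}(z)=\scal{z-c}{c^*}\leq2nK^2\max\big\{1,(C_{A,\gamma}(z)/\gamma)^{1/(2n)}\big\}.
\end{equation}
Hence $C_{A,\gamma}(z)^{2n-1}\leq(2nK^2)^{2n}/\gamma$.

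(ii): By convexity and \eqref{e:env}, $\env_\gamma f(z)\leq\sum_i\alpha_i\env_1f(x_i)+\frac12K^2\ln(1/\gamma)$ for $\gamma\leq1$. By Fact~\ref{f:res}, $t\mapsto C_{A,t}(z)/t$ is nonincreasing. Using \eqref{e:env} again, we obtain
\begin{equation}
\tfrac14C_{A,\gamma}(z)\leq\env_{\gamma/2}f(z)-\env_\gamma f(z)\leq\env_{\gamma/2}f(z)-\env_1f(z),
\end{equation}
and the result follows.
\end{proof}

Both parts of Theorem~\ref{t:growth} are sharp in the plane, for the midpoint of two points.

\begin{example} {\bf (the exponent $1/(2n-1)$ is attained)}
\label{ex:n}
Let $X=\RR^2$, $n\geq3$ and $m:=n-1$. On $\Omega:=\left]-1,1\right[\times\left]0,\pinf\right[$, define
\begin{equation}
A(s,t):=w\cdot\Big(\frac{2s}{d},\,-\frac1t\Big),
\quad\text{where }d:=1-s^2\text{ and }w:=\Big(\frac dt\Big)^{1/m},
\end{equation}
and let $A$ be empty-valued elsewhere. Then $A$ is maximally monotone and $n$-cyclically monotone, and
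\begin{equation}
\lim_{\gamma\to0^+}C_{A,\gamma}\big((\pm1,0)\big)=2^{1+1/m}
\quad\text{while}\quad
(\forall\gamma>0)\ \ C_{A,\gamma}\big((0,0)\big)=\gamma^{-1/(2n-1)}.
\end{equation}
\end{example}
\begin{proof}
Take a cycle $x_i=(s_i,t_i)\in\Omega$, $1\leq i\leq n$, with corresponding values $d_i$ and $w_i$. Since $2s_i(s_{i+1}-s_i)\leq d_i-d_{i+1}$, we have
\begin{equation}
\label{e:excycle}
\sum_i\scal{x_{i+1}-x_i}{Ax_i}\leq2\sum_iw_i-\sum_iw_i\Big(\frac{d_{i+1}}{d_i}+\frac{t_{i+1}}{t_i}\Big).
\end{equation}
Let $y_i:=\ln w_i$, let $\bar y$ be the mean of these numbers, and let $T:=\max_iy_i-\min_iy_i$. Then
\begin{equation}
\frac{d_{i+1}}{d_i}+\frac{t_{i+1}}{t_i}=2\sqrt{\frac{d_{i+1}t_{i+1}}{d_it_i}}\,\cosh\frac{m(y_{i+1}-y_i)}{2},
\end{equation}
and the product of the square roots over the cycle is $1$. We apply the inequality of arithmetic and geometric means, and then Jensen's inequality for $\ln\cosh$ together with $\sum_i|y_{i+1}-y_i|\geq2T$. This shows that the last sum in \eqref{e:excycle} is at least
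\begin{equation}
2ne^{\bar y}\Big(\prod_i\cosh\frac{m|y_{i+1}-y_i|}{2}\Big)^{1/n}\geq2ne^{\bar y}\cosh\frac{mT}{n}.
\end{equation}
On the other hand, the numbers $y_i-\bar y$ have sum $0$ and lie in $[-mT/n,mT/n]$. Bounding the exponential by its chord over this interval gives $\sum_iw_i\leq ne^{\bar y}\cosh(mT/n)$. So the right side of \eqref{e:excycle} is nonpositive, and $A$ is $n$-cyclically monotone.

Let $(x,x^*)$ be monotonically related to $\gr A$, and suppose that $x\notin\Omega$. Set $x_0:=(0,1)$, and let $a=(s,t)=x_0+\theta(x-x_0)\in\Omega$, with $0<\theta<1$, approach the point where the segment $[x_0,x]$ leaves $\Omega$. Then $\scal{a-x_0}{Aa}\leq\scal{a-x_0}{x^*}$, which is bounded. However, $d$ and $t$ stay bounded and one of them tends to $0$. As $m\geq2$, we eventually have
\begin{equation}
\scal{a-x_0}{Aa}=w\Big(\frac2d+\frac1t-3\Big)\geq\frac w2\Big(\frac1d+\frac1t\Big)\geq\tfrac12\,d^{\frac1m-\frac34}\,t^{-\frac1m-\frac14}\to\pinf.
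\end{equation}
This contradiction shows that $x\in\Omega$. Testing against points near $x$ and using the continuity of $A$ gives $x^*=Ax$. Thus $A$ is maximally monotone.

Let $(s,t):=J_{\gamma A}(1,0)$, which tends to $(1,0)$ as $\gamma\to0^+$. The resolvent equations are $1-s=2\gamma ws/d$ and $t^2=\gamma w$. They imply that $d^2=2s(1+s)t^2$. Hence $d/t\to2$ and $(1-s)/t\to1$, and
\begin{equation}
C_{A,\gamma}\big((1,0)\big)=w\Big(1+\frac{(1-s)^2}{t^2}\Big)\to2^{1+1/m}.
\end{equation}
The point $(-1,0)$ is symmetric. Finally, $J_{\gamma A}(0,0)=(0,t)$ with $t^{2+1/m}=\gamma$, and so $C_{A,\gamma}((0,0))=t^{-1/m}=\gamma^{-1/(2m+1)}$.
\end{proof}

\begin{example} {\bf (the logarithm is attained)}
\label{ex:log}
Let $X=\RR^2$ and $\sigma_k:=2^k$, and set $f(s,t):=\max\{F(s,t),\varphi(t)\}$, where
\begin{equation}
F(s,t):=\sup_{\sigma\geq0}\big(\sigma|s|-te^\sigma\big)
\quad\text{and}\quad
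\varphi(t):=\sup_{k\geq1}\frac{\sigma_k}{2}\big(1-te^{\sigma_k}\big).
\end{equation}
Then $f\in\Gamma_0(\RR^2)$, and
\begin{equation}
\lim_{\gamma\to0^+}C_{\partial f,\gamma}\big((\pm1,0)\big)=1
\quad\text{while}\quad
\limsup_{\gamma\to0^+}\frac{C_{\partial f,\gamma}((0,0))}{\ln(1/\gamma)}\geq\frac18.
\end{equation}
\end{example}
\begin{proof}
The function $f$ is a supremum of continuous convex functions and is finite for $t>0$. We have $F(s,t)=s\ln(s/t)-s$ for $0<t<s$, and $\varphi(t)\leq\frac12\ln(1/t)$ for $0<t<1$.

For small $\gamma$, the intermediate value theorem provides $s\in[\frac12,1]$ with $1-s=\frac\gamma2\ln(s/\gamma)$. Set $t:=\sqrt{\gamma s}$. Then $(s,t)+\gamma\nabla F(s,t)=(1,0)$. As $\gamma\to0^+$, we have $s\to1$ and $F(s,t)/\ln(1/t)\to1$. So eventually $f(s,t)=F(s,t)$, and hence $\nabla F(s,t)\in\partial f(s,t)$. Therefore $\prox_{\gamma f}(1,0)=(s,t)$ and
\begin{equation}
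C_{\partial f,\gamma}\big((1,0)\big)=\frac{(1-s)^2}{\gamma}+s\to1.
\end{equation}
The point $(-1,0)$ is again symmetric.

Now set $t_k:=\frac12e^{-\sigma_k}$. At $t_k$, the $k$th affine function in the definition of $\varphi$ equals $\sigma_k/4$. The earlier ones are at most $\sigma_{k-1}/2=\sigma_k/4$, while the later ones and $F(0,t_k)=-t_k$ are negative. Hence $(0,-\frac12\sigma_ke^{\sigma_k})\in\partial f(0,t_k)$. With $\gamma_k:=e^{-2\sigma_k}/\sigma_k$, this says that $\prox_{\gamma_kf}(0,0)=(0,t_k)$. Consequently,
\[
\frac{C_{\partial f,\gamma_k}((0,0))}{\ln(1/\gamma_k)}=\frac{\sigma_k/4}{2\sigma_k+\ln\sigma_k}\to\frac18.\qedhere
\]
\end{proof}

\end{document}
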